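\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\epshat}{\widehat\epsilon}
\newcommand{\wc}{\underline c}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}

\title{Worst-Case Coverage of Monotone Quantile Heads\\ in Conformal Prediction for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
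Prediction intervals for time series can be read off a neural quantile function whose head uses nonnegative weights to prevent quantile crossing. Lee, Lee and Xie proved that these intervals have asymptotic conditional coverage $1-\alpha$ if the model can approximate the true quantile function, yet observed undercoverage in practice. We study how much coverage survives without that assumption, when quantile levels are sampled uniformly and training reaches the smallest risk available to the head at each context. For $\alpha<1/2$ and any sigmoid or tanh head with bounded depth and bounded hidden weight norms, we construct an i.i.d.\ process on which the limiting coverage is below $1-2\alpha$, even if the width and the encoder are unrestricted. The factor two is optimal. At unrestricted width, one sigmoid layer with slopes at most $B$ has coverage at least $1-2\alpha-7/(\alpha B^2)$ for every continuous residual law with a finite mean. Over densities on an interval that vary by a factor of at most $e^{\lambda B}$, its worst-case coverage tends to $1-\alpha-\min\{\alpha,2\lambda\}$ as $B\to\infty$. Also at unrestricted width, ReLU heads of any depth have worst-case coverage $3/4-39\alpha/32+O(\alpha^2)$, whereas one hard-sigmoid layer is within $5/B$ of $1-\alpha$ for every continuous law with a finite mean.
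\end{abstract}

\section{Introduction}

Conformal methods are attractive in forecasting because their coverage is meant to survive a wrong model. Lee, Lee and Xie~\citep{llx} recently analyzed three ways to build such methods from deep sequence models. One of them, DSCP-QFE, learns the whole conditional quantile function of the forecast residual by minimizing the quantile loss averaged over levels. Its prediction head has nonnegative weights along every path from the level to the output, so the estimated quantiles never cross.

Their coverage guarantee for DSCP-QFE \citep[Theorem 3.2]{llx} assumes that a compact network class approximates the true conditional quantile function with vanishing error. In their main experiment, the nominal $90\%$ intervals cover between $76\%$ and $86\%$ of the outcomes. They suggest that the monotone head is too restrictive, and ask for better non-crossing architectures. This raises the question of how far their theorem extends once the approximation assumption is dropped.

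We answer this question for uniformly sampled levels and $\alpha<1/2$, assuming that training attains the best risk the head allows at each context. Our contributions are as follows.
\begin{itemize}
\item We show that no head of \emph{bounded distortion} can guarantee coverage $1-2\alpha$. This includes sigmoid and tanh heads with bounded depth and hidden weight norms, at unrestricted width. The example is i.i.d., with a density bounded above and below on an interval.

\item We prove that one sigmoid layer of unrestricted width approaches this bound as its slope limit $B$ grows. We also find the limiting worst-case coverage when the residual density varies by a factor of at most $e^{\lambda B}$. It falls linearly in $\lambda$ from $1-\alpha$ to $1-2\alpha$.

\item We show that the activation decides the answer. At unrestricted width and nominal level $90\%$, the worst-case coverage of a ReLU head lies between $0.624$ and $0.630$ at every depth. A hard-sigmoid layer has coverage error at most $5/B$ at all levels and for all continuous laws with a finite mean.
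\end{itemize}

\subsection{Related Works}

\paragraph{Non-crossing quantile networks.}
Networks that take the level as an input appear in \citep{dabney,tagasovska}. Cannon~\citep{cannon} makes them monotone through sign constraints, and Gasthaus et al.~\citep{gasthaus} use piecewise linear quantile functions. The expressive power of sign-constrained networks is studied in \citep{daniels,sartor}. It is known that saturating activations give universal approximation, while ReLU with nonnegative weights gives only convex functions. These approximation results do not distinguish the sigmoid from the hard sigmoid, and do not describe the coverage of an imperfect fit.

\paragraph{Coverage of quantile loss minimizers.}
At a single level, first-order conditions give coverage even under misspecification \citep{takeuchi,gibbs}. Bai et al.~\citep{bai} prove that linear quantile regression undercovers because of estimation error. The effects we study persist with infinite data. A held-out calibration step, which DSCP-QFE does not use, restores marginal coverage for exchangeable data \citep{romano} and approximately for mixing data \citep{barber}. We are not aware of earlier worst-case coverage bounds for sign-constrained heads trained on the integrated loss.

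\paragraph{Tools from related problems.}
The first-order conditions of the integrated loss are moment conditions on the fitted probability integral transform, as in \citep{frumento}. Our use of an integrated residual that vanishes at active knots follows shape-constrained estimation \citep{gjw}. A variable that is dominated by the uniform law in convex order has tail probabilities at most twice the nominal ones, and this is sharp \citep{ruschendorf,meng}. Our factor two comes from that fact. What we add is that the extremal behavior occurs at a global risk minimizer for every head of bounded distortion, and that hard-sigmoid heads avoid it.

\subsection{Problem Setup}

We use the notation of \citep{llx}. A fixed point predictor gives the forecast $\widehat Y_{t+\ell}$ and the residual $\epshat_{t+\ell}=Y_{t+\ell}-\widehat Y_{t+\ell}$. The context is $Z_t$, and $F_z$ is the CDF of $\epshat_{t+\ell}$ given $Z_t=z$. From the pairs $W_t=(Z_t,\epshat_{t+\ell})$, $t\le T$, DSCP-QFE learns a function $\widehat q_T(z,\tau)$. Fix $\alpha\in(0,1/2)$ and write $a=\alpha/2$. At a deterministic origin $t_T\ge T+\ell$, the interval is
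\[
\widehat C_T=\big[\widehat Y_{t_T+\ell}+\widehat q_T(Z_{t_T},a),\ \widehat Y_{t_T+\ell}+\widehat q_T(Z_{t_T},1-a)\big].
\]
Unless stated otherwise, training levels are uniform on $[0,1]$, as in \citep{dabney,tagasovska}. At a context with residual law $F$, the risk of a function $q$ of the level is then
\[
R_F(q)=\int_0^1\E_{Y\sim F}\,\rho_\tau\big(Y-q(\tau)\big)\,d\tau,
\qquad \rho_\tau(x)=x(\tau-\ind\{x<0\}).
\]
Let $\Fc$ be the set of continuous CDFs with a finite mean. For $M\ge1$, let $\Fc_M$ contain the laws whose density lies in $[f_0,Mf_0]$ on a compact interval, for some $f_0>0$, and vanishes elsewhere. A law is \emph{regular} if it belongs to some $\Fc_M$.

\section{Methods}

This section describes the heads we compare and the quantity by which we compare them.

\subsection{Partially Monotonic Heads and Their Fits}

Given a representation $h=\operatorname{Enc}(z)$ and a nondecreasing activation $\phi$, the head of \citep{llx} computes
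\[
r^{(0)}=\tau,\qquad r^{(k)}=\phi\big(A_kh+B_k^+r^{(k-1)}+c_k\big),\qquad g(h,\tau)=u(h)+(v^+)^\top r^{(K)}.
\]
The entries of $B_1^+,\dots,B_K^+$ and $v^+$ are nonnegative. We call $\tau\mapsto g(h,\tau)$ a \emph{profile}. The encoder only changes the biases of a profile.

A \emph{profile class} $\Cc$ is a set of continuous nondecreasing functions on $[0,1]$ that contains a nonconstant function and is closed under $q\mapsto u+vq$ for $u\in\R$ and $v\ge0$. Location and scale are thus free, and none of our examples exploits a limited output range. If the width is unrestricted, $\Cc$ is also closed under addition.

A \emph{fit} of $F\in\Fc$ in $\Cc$ is a pointwise limit on $(0,1)$ of profiles $q_n\in\Cc$ with $R_F(q_n)\to\inf_\Cc R_F$. Fits always exist (Lemma~\ref{lem:first}). A fit $q$ has \emph{calibration curve} $G=F\circ q$ and \emph{coverage} $G(1-a)-G(a)$. The \emph{worst-case coverage} $\wc(\Cc)$ is the infimum of the coverage over all $F\in\Fc$ and all fits. We write $\wc(\Cc,M)$ when $F$ is restricted to $\Fc_M$.

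\subsection{Heads of Bounded Distortion}\label{sec:distortion}

A profile class has \emph{bounded distortion} if, for some $\Lambda<\infty$,
\begin{equation}\label{eq:distortion}
\frac{q(1)-q(0)}{\Lambda}\le\frac{q(\tau')-q(\tau)}{\tau'-\tau}\le\Lambda\{q(1)-q(0)\}
\qquad\text{for all } q\in\Cc,\ \tau<\tau'.
\end{equation}
Consider sigmoid or tanh heads of depth $K$ in which every row of every $B_k^+$ sums to at most $B$. Both activations satisfy $0<\phi'\le1$ and $|\phi''|\le2\phi'$. By the chain rule and induction, a unit $r$ in layer $k$ satisfies
\[
0\le r'\le B^k,\qquad |r''|\le2(B+\dots+B^k)\,r'.
\]
The second inequality is preserved by nonnegative combinations. Hence \eqref{eq:distortion} holds with $\log\Lambda=2(B+\dots+B^K)$, for all widths, biases and encoders at once.

Condition \eqref{eq:distortion} also holds at fixed depth for any $C^1$ activation with $\phi'>0$, such as softplus or ELU, if the pre-activations stay in a compact interval. This is the case when the parameter and context spaces are compact, as in \citep{llx}. The chain rule then gives $\Lambda=(\max\phi'/\min\phi')^K$, with the extrema taken over that interval.

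\subsection{Sigmoid, Hard-Sigmoid and ReLU Heads}

Every DSCP-QFE configuration selected in \citep{llx} has one hidden layer in its head. With unrestricted width and slope limit $B$, the profiles of such a head are
\[
q(\tau)=u+\sum_{j=1}^m v_j\,\phi(b_j\tau+c_j),\qquad m\ge1,\quad v_j\ge0,\quad 0\le b_j\le B.
\]
We denote this class by $\Sc_B$ for the sigmoid $\phi(x)=1/(1+e^{-x})$. The tanh activation with slope limit $B/2$ gives the same class. We write $\Hc_B$ for the hard sigmoid $\phi(x)=\min\{1,(x+1/2)_+\}$.

Finally, $\Cc_{\rm ReLU}$ is the profile class of ReLU heads of any given depth and unrestricted width. We use only that it is closed under addition, consists of convex functions, and contains $(\tau-t)_+$ for all $t\in[0,1)$.

\section{Theoretical Analysis}

Fits determine the limiting conditional coverage of DSCP-QFE under two conditions. First, the data are stationary with $F_z\in\Fc$, and are either i.i.d.\ or $\beta$-mixing with $t_T-T\to\infty$. Second, $\widehat q_T(z,\cdot)\in\Cc$ and
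\begin{equation}\label{eq:consistent}
\int\Big\{R_{F_z}\big(\widehat q_T(z,\cdot)\big)-\inf_{q\in\Cc}R_{F_z}(q)\Big\}P_Z(dz)\xrightarrow{p}0 .
\end{equation}
These are Assumptions~\ref{ass:data} and~\ref{ass:risk} in Appendix~\ref{app}, which contains all proofs.

Condition \eqref{eq:consistent} compares the estimator with the best profile rather than with the true quantile function. It is therefore weaker than the excess risk convergence used in \citep[Lemma A.18]{llx}. It asks for enough width, encoder capacity and optimization accuracy, but not for a correctly specified head.

\begin{proposition}[From fits to conditional coverage]\label{prop:transfer}
Let Assumptions~\ref{ass:data} and~\ref{ass:risk} hold. Suppose that, for $P_Z$-almost every $z$, every fit of $F_z$ in $\Cc$ has coverage in $[c_1,c_2]$. Then
\[
c_1-o_P(1)\le\P\big(Y_{t_T+\ell}\in\widehat C_T\mid Z_{t_T}\big)\le c_2+o_P(1).
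\]
\end{proposition}

Each coverage bound below is therefore also a bound on asymptotic conditional coverage.

\subsection{A Coverage Barrier for Heads of Bounded Distortion}

The analysis in \citep{llx} samples levels from a compact subinterval of $(0,1)$, so we allow this in the first theorem.

\begin{theorem}[The $1-2\alpha$ barrier]\label{thm:barrier}
Let $\Cc$ have bounded distortion, and let the training levels be uniform on $[\kappa,1-\kappa]$, where $0\le\kappa<\alpha/2$. There are a regular law $F$ and a constant
\[
c<1-\alpha-\sqrt{\alpha^2-4\kappa^2}
\]
with the following property. If the $W_t$ are i.i.d.\ and $F_z=F$ for all $z$, then every estimator satisfying Assumption~\ref{ass:risk} has
\[
\P\big(Y_{t_T+\ell}\in\widehat C_T\mid Z_{t_T}\big)=c+o_P(1).
\]
For $\kappa=0$, we have $\wc(\Cc)\le c<1-2\alpha$.
\end{theorem}

\textit{Proof sketch.}
We choose the calibration curve first and the law afterwards. Put
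\begin{equation}\label{eq:L}
L_G(g)=\int\{G(\tau)-\tau\}\,g(\tau)\,d\tau .
\end{equation}
If $L_G\ge0$ on $\Cc$ and $L_G(q_0)=0$, then $q_0$ is a global minimizer for $F=G\circ q_0^{-1}$. For $\kappa=0$, there is a curve with coverage $1-2\alpha$ for which $L_G$ is positive on every strictly increasing function. We flatten this curve until $L_G$ vanishes at some normalized limit of profiles $q_0$. Flattening only lowers the coverage, and bounded distortion makes $q_0$ invertible (see Appendix~\ref{app:barrier}).

\medskip
The process satisfies the mixing and residual regularity assumptions of \citep{llx}. Appendix~\ref{app:barrier} also shows that the undercoverage occurs for their empirical risk minimizer over any sufficiently rich compact class of such networks.

\subsection{Sharp Coverage of Sigmoid Heads}

The barrier is approached by the one-layer sigmoid head, and we can say how irregular the residual law must be to reach it.

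\begin{theorem}[Sigmoid heads]\label{thm:sigmoid}
Let $G$ be the calibration curve of a fit of $F\in\Fc$ in $\Sc_B$.
\begin{enumerate}
\item[(i)] For all $\tau\in(0,1)$, $|G(\tau)-\tau|^2\le\min\{\tau,1-\tau\}^2+\pi^2/(3B^2)$. Moreover,
\[
1-2\alpha-\frac{7}{\alpha B^2}\le\wc(\Sc_B)<1-2\alpha .
\]
\item[(ii)] If $F\in\Fc_M$, then $\sup_\tau|G(\tau)-\tau|\le(\log M+14)/B$.
\item[(iii)] If $B\to\infty$ and $(\log M)/B\to\lambda\in[0,\infty]$, then
\[
\wc(\Sc_B,M)\longrightarrow1-\alpha-\min\{\alpha,2\lambda\}.
\]
\end{enumerate}
\end{theorem}

\textit{Proof sketch.}
Let $\Phi(t)=\int_0^t\{\tau-G(\tau)\}d\tau$. Optimality makes every sigmoid-weighted average of $\Phi$ nonnegative, and monotonicity of $G$ gives $\Phi''\le1$. Together these bound $|\Phi'|$ and give (i). The fit only uses units whose average of $\Phi$ is zero. Near these units it is calibrated, and away from them its slope decays exponentially, which gives (ii). For (iii), we place a narrow spike of mass $2d$ near each target quantile, with $d<\min\{a,\lambda\}$. The fit cannot slow down enough to stay inside a spike, so it crosses the spike at essentially one level. Both spikes end up just outside the interval (see Appendix~\ref{app:sigmoid}).

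\medskip
By Theorems~\ref{thm:barrier} and~\ref{thm:sigmoid}(i), the supremum of $\wc(\Cc)$ over classes of bounded distortion is exactly $1-2\alpha$, and it is not attained. The loss does not require a poor approximation. The laws used in (iii) have $1$-Lipschitz quantile functions, which sigmoid smoothing approximates within $2/B$. They vary with $B$, so there is no conflict with consistency for a fixed law.

\subsection{Distribution-Free Coverage of Hard-Sigmoid Heads}

A hard-sigmoid profile can be exactly flat on an interval, so $\Hc_B$ does not have bounded distortion. This change of activation removes the barrier and still prevents crossing.

\begin{theorem}[Hard-sigmoid heads]\label{thm:hard}
For every $F\in\Fc$, every fit in $\Hc_B$ satisfies $\sup_\tau|G(\tau)-\tau|\le 5/(2B)$. In particular, its coverage is within $5/B$ of $1-\alpha$.
\end{theorem}

\textit{Proof sketch.}
Near $\{\Phi\le0\}$, the bound on $|\Phi'|$ applies as before. Away from this set, the fit is exactly constant. Hence $G$ is constant there, however concentrated $F$ may be (see Appendix~\ref{app:hard}).

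\subsection{Coverage of ReLU Heads}

For ReLU heads, the worst-case coverage does not even approach one as $\alpha\to0$. Define
\[
c_-(\alpha)=\frac{3(1-\alpha)^2(1-9\alpha/4)^2}{1+3(1-\alpha)^2(1-9\alpha/2)},\qquad
\gamma(b)=\frac{\{1/2-9b(1-b)/4\}^2}{1/3-9b(1-b)^2/4},
\]
and $c_+(\alpha)=(1-a)\,\gamma\big(a/(1-a)\big)$.

\begin{theorem}[ReLU heads]\label{thm:relu}
For $0<\alpha\le1/5$,
\[
c_-(\alpha)\le\wc(\Cc_{\rm ReLU})\le c_+(\alpha)<3/4,
\]
and the upper bound holds even over regular laws. Both bounds equal $3/4-39\alpha/32+O(\alpha^2)$. At $\alpha=0.1$, both lie in $[0.624,0.630]$.
\end{theorem}

\textit{Proof sketch.}
View $G$ as the CDF of a variable $U$. Optimality gives $\E U=1/2$ and $\E(U-t)_+^2\le(1-t)^3/3$. A Chebyshev-type inequality yields $c_-$. For $c_+$, we smooth a three-point law that nearly attains this inequality, in such a way that $q(\tau)=\tau$ is its only fit (see Appendix~\ref{app:relu}).

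\section{Experiments}

\subsection{Setup}

We ran no new experiments. Instead, we compare the numbers reported in \citep{llx} with a prediction from the same first-order conditions. Their appendix mentions both ReLU and sigmoid-type activations for the head. Either kind can behave like an affine function of $\tau$: a ReLU head when no unit switches on inside $(0,1)$, and a sigmoid head when its slopes are small.

\begin{proposition}[Affine profiles]\label{prop:affine}
Let $Y=SX$, where $X$ is standard normal and $S>0$ is independent of $X$ with $\E S<\infty$. If $1-\alpha\ge\sqrt{3/5}$, then the coverage of the fit among nondecreasing affine functions lies between $2/3$ and $\P\{|X|\le v_*(1-\alpha)\}$. Here $v_*\approx1.5455$ solves $\E(1-X^2/v_*^2)_+=2/3$. The upper bound is attained when $S$ is constant.
\end{proposition}

\subsection{Results}

\begin{table}[h]
\centering
\caption{DSCP-QFE with the RNN encoder on the Air dataset, computed from the tables in \citep{llx}. The last row is the upper bound of Proposition~\ref{prop:affine}.}\label{tab}
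\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{Width divided by $1-\alpha$}&\multicolumn{3}{c}{Coverage}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Nominal coverage $1-\alpha$&0.80&0.90&0.95&0.80&0.90&0.95\\
\midrule
Linear regression&68.8&68.1&68.2&0.798&0.836&0.853\\
LSTM&41.4&42.1&42.4&0.727&0.774&0.797\\
Chronos&56.8&58.3&63.2&0.768&0.809&0.837\\
\midrule
Affine fit, Gaussian residuals&\multicolumn{3}{c}{constant}&0.784&0.836&0.858\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The reported intervals resemble affine fits.}
An affine profile has width proportional to $1-\alpha$. In Table~\ref{tab}, this holds within $3\%$ for two of the three base predictors. For exact Gaussian quantiles, the ratio would rise by $29\%$ across each row. Eight of the nine coverages lie in the range of Proposition~\ref{prop:affine}. This suggests that the trained heads were nearly affine in the level, which would explain both the sign and the size of the coverage gap. The evidence is indirect, since we did not have access to the trained networks.

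\section{Conclusion}

Without its approximation assumption, and with uniformly sampled levels, the DSCP-QFE guarantee cannot be extended beyond $1-2\alpha$ for any head of bounded distortion. Wide sigmoid heads approach this value, wide ReLU heads stay below $3/4$ for $\alpha\le1/5$, and wide hard-sigmoid heads recover $1-\alpha$ up to $O(1/B)$. These results describe the limit of ideal training. Finite-sample rates, the width needed for the positive results, and the length of hard-sigmoid intervals remain to be studied.

\begin{thebibliography}{99}\small
\bibitem{bai} Y. Bai, S. Mei, H. Wang and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. \emph{NeurIPS}, 2021.
\bibitem{barber} R. F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471, 2025.
\bibitem{cannon} A. J. Cannon. Non-crossing nonlinear regression quantiles by monotone composite quantile regression neural network, with application to rainfall extremes. \emph{Stoch. Environ. Res. Risk Assess.}, 32, 2018.
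\bibitem{dabney} W. Dabney, G. Ostrovski, D. Silver and R. Munos. Implicit quantile networks for distributional reinforcement learning. \emph{ICML}, 2018.
\bibitem{daniels} H. Daniels and M. Velikova. Monotone and partially monotone neural networks. \emph{IEEE Trans. Neural Netw.}, 21, 2010.
\bibitem{frumento} P. Frumento and M. Bottai. Parametric modeling of quantile regression coefficient functions. \emph{Biometrics}, 72, 2016.
\bibitem{gasthaus} J. Gasthaus et al. Probabilistic forecasting with spline quantile function RNNs. \emph{AISTATS}, 2019.
\bibitem{gibbs} I. Gibbs, J. J. Cherian and E. J. Cand\`es. Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B}, 87, 2025.
\bibitem{glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13, 1963.
\bibitem{gjw} P. Groeneboom, G. Jongbloed and J. A. Wellner. Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.}, 29, 2001.
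\bibitem{llx} Junghwan Lee, Jonghyeok Lee and Yao Xie. Conformal prediction for time series with deep sequence models. arXiv:2610.02357, 2026.
\bibitem{meng} X.-L. Meng. Posterior predictive $p$-values. \emph{Ann. Statist.}, 22, 1994.
\bibitem{romano} Y. Romano, E. Patterson and E. J. Cand\`es. Conformalized quantile regression. \emph{NeurIPS}, 2019.
\bibitem{ruschendorf} L. R\"uschendorf. Random variables with maximum sums. \emph{Adv. Appl. Probab.}, 14, 1982.
\bibitem{sartor} D. Sartor, A. Sinigaglia and G. A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. \emph{ICML}, 2025.
\bibitem{tagasovska} N. Tagasovska and D. Lopez-Paz. Single-model uncertainties for deep learning. \emph{NeurIPS}, 2019.
\bibitem{takeuchi} I. Takeuchi, Q. V. Le, T. D. Sears and A. J. Smola. Nonparametric quantile estimation. \emph{J. Mach. Learn. Res.}, 7, 2006.
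\end{thebibliography}

\appendix

\section{Detailed Theoretical Analysis and Proofs}\label{app}

\subsection{Fits and Conditional Coverage}

\begin{assumption}[Data]\label{ass:data}
The process $W_t$ is strictly stationary, $\E|\epshat_{t+\ell}|<\infty$, and $F_z$ is continuous for $P_Z$-almost every $z$. Its $\beta$-mixing coefficients satisfy $\beta_W(t_T-T)\to0$.
\end{assumption}

\begin{assumption}[Risk consistency within the head]\label{ass:risk}
The value $\widehat q_T(z,\tau)$ is a measurable function of $(z,\tau)$, of $W_1,\dots,W_T$, and of a random seed independent of the process. Moreover, $\widehat q_T(z,\cdot)\in\Cc$ for every $z$, and \eqref{eq:consistent} holds.
\end{assumption}

The derivative of $x\mapsto\E\rho_\tau(Y-x)$ is $F(x)-\tau$. Thus, for bounded $q$ and $g$,
\begin{equation}\label{eq:diff}
R_F(q+g)-R_F(q)=\int_0^1\!\!\int_0^{g(\tau)}\{F(q(\tau)+x)-\tau\}\,dx\,d\tau .
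\end{equation}
Recall the functional $L_G$ from \eqref{eq:L}.

\begin{lemma}[Existence and first-order conditions]\label{lem:first}
Let $F\in\Fc$, and let $q_n\in\Cc$ be a minimizing sequence.
\begin{enumerate}
\item[(i)] A subsequence converges pointwise on $(0,1)$ to a fit.
\item[(ii)] Suppose that $q_n\to q$ pointwise, that $g_n\to g$ uniformly, and that $q_n+\theta g_n\in\Cc$ for all $\theta\in[0,1]$. Then $L_G(g)\ge0$, where $G=F\circ q$.
\end{enumerate}
In particular, $L_G(1)=0$. If $\Cc$ is closed under addition, then $L_G\ge0$ on $\Cc$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$. Since $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}\ge0$ and $q_n$ is nondecreasing,
\[
R_F(q_n)\ge\{q_n(t)-\E Y\}\int_t^1(1-\tau)\,d\tau,\qquad
R_F(q_n)\ge\{\E Y-q_n(t)\}\int_0^t\tau\,d\tau .
\]
So $q_n(t)$ is bounded, and Helly's selection theorem gives (i).

For (ii), note that $\liminf_n\{R_F(q_n+\theta g_n)-R_F(q_n)\}\ge0$. By \eqref{eq:diff} and dominated convergence,
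\[
\int_0^1\!\!\int_0^{\theta g(\tau)}\{F(q(\tau)+x)-\tau\}\,dx\,d\tau\ge0 .
\]
Divide by $\theta$ and let $\theta\downarrow0$, using the continuity of $F$. The last claims follow by taking $g_n=\pm1$ and $g_n=g\in\Cc$.
\end{proof}

\begin{lemma}[Certificate of global optimality]\label{lem:cert}
Let $F$ be regular, let $q_0$ be a uniform limit of members of $\Cc$, and put $G=F\circ q_0$. Suppose that $0<G<1$ on $(0,1)$, that $L_G\ge0$ on $\Cc$, and that $L_G(q_0)=0$. Then $q_0$ is the only fit of $F$.
\end{lemma}

\begin{proof}
Put $e(\tau,x)=\int_{q_0(\tau)}^x\{F(y)-G(\tau)\}dy$. For $\tau\in(0,1)$, the CDF $F$ is strictly increasing near $q_0(\tau)$, so $e(\tau,x)>0$ unless $x=q_0(\tau)$. By \eqref{eq:diff}, every $q\in\Cc$ satisfies
\[
R_F(q)-R_F(q_0)=L_G(q)-L_G(q_0)+\int e(\tau,q(\tau))\,d\tau\ge\int e(\tau,q(\tau))\,d\tau .
\]
Since $R_F$ is continuous in the uniform norm, $\inf_\Cc R_F=R_F(q_0)$. By Fatou's lemma, every fit $q$ has $\int e(\tau,q(\tau))d\tau=0$. Thus $q=q_0$ almost everywhere. Equality holds on all of $(0,1)$ because $q$ is monotone and $q_0$ is continuous.
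\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $e_T(z)\ge0$ be the integrand in \eqref{eq:consistent}. Let $W'=(Z',\epsilon')$ be a copy of $W_1$ that is independent of the process and the seed, and put
\[
\Gamma_T=F_{Z'}\big(\widehat q_T(Z',1-a)\big)-F_{Z'}\big(\widehat q_T(Z',a)\big).
\]
By Jensen's inequality, $\E\min\{e_T(Z'),1\}\le\E\min\{\int e_T\,dP_Z,1\}\to0$. Every subsequence therefore has a further subsequence along which $\widehat q_T(Z',\cdot)$ is almost surely a minimizing sequence for $F_{Z'}$. By Lemma~\ref{lem:first}(i) and continuity of $F_{Z'}$, all limit points of $\Gamma_T$ along it lie in $[c_1,c_2]$. Hence $\delta_T:=\E\dist(\Gamma_T,[c_1,c_2])\to0$.

Replacing $W_{t_T}$ by $W'$ changes the joint law of the training data, the seed and the test pair by at most $\beta_W(t_T-T)$ in total variation. Let $p_T(z)$ be the coverage conditional on $Z_{t_T}=z$. For every measurable set $D$,
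\[
\int_Dp_T\,dP_Z\ge\E[\Gamma_T\ind\{Z'\in D\}]-\beta_W(t_T-T)\ge c_1P_Z(D)-\delta_T-\beta_W(t_T-T).
\]
Taking $D=\{p_T<c_1\}$ gives $\int(c_1-p_T)_+dP_Z\to0$. The same argument gives $\int(p_T-c_2)_+dP_Z\to0$.
\end{proof}

\subsection{Heads of Bounded Distortion}\label{app:barrier}

In this subsection, all integrals over levels are taken over $I=[\kappa,1-\kappa]$, and fits are defined on the interior of $I$. The preceding two lemmas and Proposition~\ref{prop:transfer} hold with the same proofs.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $\mathcal N$ be the uniform closure of $\{q\in\Cc:q(0)=0,\ q(1)=1\}$. Its members have slopes in $[1/\Lambda,\Lambda]$, so $\mathcal N$ is compact. Every member of $\Cc$ has the form $u+vq$ with $v\ge0$ and $q\in\mathcal N$. For a nondecreasing $G:I\to[0,1]$, put
\[
\mu(G)=\min_{q\in\mathcal N}L_G(q).
\]
Since $0\le q\le1$, the map $\mu$ is $1$-Lipschitz in the $L^1$ norm.

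Call $G$ \emph{symmetric} if $G(1-\tau)=1-G(\tau)$. In that case $L_G(1)=0$, and $\Phi_G(t)=\int_\kappa^t\{\tau-G(\tau)\}d\tau$ satisfies $\Phi_G(1-t)=\Phi_G(t)$. Integration by parts gives $L_G(q)=\int_I\Phi_G\,q'$.

Let $y=a+\sqrt{a^2-\kappa^2}<1/2$. Define a symmetric curve $G^*$ by
\[
G^*=0\ \text{ on }[\kappa,a),\qquad G^*=y\ \text{ on }[a,y],\qquad G^*(\tau)=\tau\ \text{ on }[y,1/2].
\]
The function $\Phi_{G^*}$ increases to $(a^2-\kappa^2)/2$ on $[\kappa,a]$. It decreases by $(y-a)^2/2$, which is the same amount, on $[a,y]$, and vanishes on $[y,1/2]$. Therefore $\mu(G^*)\ge\Lambda^{-1}\int_I\Phi_{G^*}>0$.

Choose a symmetric, continuous, piecewise linear $G_0:I\to(0,1)$ with positive slopes and $G_0(a)\ge y$, so close to $G^*$ in $L^1$ that $\mu(G_0)>0$. Put $G_\theta=(1-\theta)G_0+\theta/2$. At $\theta=1$, the function $\Phi_{G_1}$ is negative in the interior of $I$, so $\mu(G_1)<0$. By continuity, there are $\theta\in(0,1)$ and $q_0\in\mathcal N$ with
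\[
\mu(G_\theta)=L_{G_\theta}(q_0)=0 .
\]
In particular, $L_{G_\theta}\ge0$ on $\Cc$.

Define $F=G_\theta\circ q_0^{-1}$ on $q_0(I)$, and extend it with slope one until it reaches $0$ and $1$. Both $G_\theta$ and $q_0$ are bi-Lipschitz, so $F$ is regular. By Lemma~\ref{lem:cert}, $q_0$ is its only fit. The coverage of $q_0$ is
\[
c=(1-\theta)\{1-2G_0(a)\}<1-2y=1-\alpha-\sqrt{\alpha^2-4\kappa^2}.
\]
Proposition~\ref{prop:transfer} with $c_1=c_2=c$ completes the proof.
\end{proof}

\paragraph{Fixed compact network classes.}
Let $\eta>0$. By Lemma~\ref{lem:first}(i) and uniqueness of the fit, there is $\delta>0$ such that every profile with excess risk at most $\delta$ has coverage within $\eta$ of $c$. By Markov's inequality, a model whose excess risk, averaged over contexts, is at most $\eta\delta$ has marginal coverage at most $c+2\eta$. Now take $\kappa>0$ and a fixed compact network class as in \citep{llx}, with profiles in $\Cc$. Suppose that it contains one model with average excess risk below $\eta\delta$. The empirical risk converges uniformly on this class \citep[Lemma A.17]{llx}. Hence an approximate empirical risk minimizer has marginal coverage at most $c+2\eta+o(1)$.

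\subsection{Sigmoid Heads}\label{app:sigmoid}

The first lemma covers both $\Sc_B$ and $\Hc_B$. In each case, $\phi$ is the CDF of a centered variable $\xi$. Put $\sigma^2=\E\xi^2/B^2$. For the sigmoid, $\sigma^2=\pi^2/(3B^2)$, so $\sigma\le2/B$. For the hard sigmoid, $\sigma^2=1/(12B^2)$. Given a fit $q$ with calibration curve $G$, define
\[
\Phi(t)=\int_0^t\{\tau-G(\tau)\}\,d\tau\quad\text{on }[0,1],\qquad \Phi=0\quad\text{elsewhere}.
\]
Since $L_G(1)=0$, we have $\Phi(1)=0$. Integration by parts gives $L_G(g)=\int_0^1\Phi\,dg$ for every continuous nondecreasing $g$.

\begin{lemma}[Lipschitz envelope]\label{lem:env}
We have $\Phi\ge-\sigma^2/2$. The function $w=\sqrt{2\Phi+\sigma^2}$ is $1$-Lipschitz on $\R$, and $|G(\tau)-\tau|\le w(\tau)$ for all $\tau\in(0,1)$.
\end{lemma}

\begin{proof}
The continuous function $\Phi(t)-t^2/2$ has derivative $-G(t)$ almost everywhere on $(0,1)$, and derivative $-t$ outside $[0,1]$. It is therefore concave. Lemma~\ref{lem:first} and Jensen's inequality give, for every $t\in\R$,
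\begin{equation}\label{eq:avg}
0\le L_G\big(\phi(B(\cdot-t))\big)=\E\,\Phi(t+\xi/B)\le\Phi(t)+\sigma^2/2 .
\end{equation}
The next step is the usual argument for Glaeser's inequality \citep{glaeser}. For $\tau\in(0,1)$, the number $-G(\tau)$ is a supergradient of the concave function above. Hence
\[
-\sigma^2/2\le\Phi(\tau+x)\le\Phi(\tau)+\{\tau-G(\tau)\}x+x^2/2\qquad\text{for all }x\in\R .
\]
The choice $x=G(\tau)-\tau$ gives $|G(\tau)-\tau|\le w(\tau)$. Thus $|\Phi'|\le w$ almost everywhere, and $\sqrt{w^2+\varepsilon}$ is $1$-Lipschitz for every $\varepsilon>0$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigmoid}(i)]
Since $0\le G\le1$ and $\Phi(0)=\Phi(1)=0$, we have $2\Phi(\tau)\le\min\{\tau,1-\tau\}^2$. Lemma~\ref{lem:env} gives the pointwise bound. The coverage is therefore at least
\[
1-\alpha-\sqrt{\alpha^2+4\sigma^2}\ge1-2\alpha-2\sigma^2/\alpha,
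\]
and $2\sigma^2<7/B^2$. The upper bound on $\wc(\Sc_B)$ is Theorem~\ref{thm:barrier}.
\end{proof}

For the rest of this subsection, $\phi$ is the sigmoid. We use the elementary bounds
\begin{equation}\label{eq:tails}
e^{-|x|}/4\le\phi'(x)\le e^{-|x|},\qquad|\phi''|\le\phi' .
\end{equation}
Let $k_r$ be the probability density on $[0,1]$ proportional to $\phi'(B(\tau-r))$. The map $r\mapsto k_r$ extends continuously to $[-\infty,\infty]$ in the uniform norm, with $k_{\pm\infty}(\tau)\propto e^{\pm B\tau}$. Put
\[
D(r)=\int_0^1\Phi\,k_r,\qquad A=\{0,1\}\cup\{r\in[0,1]:D(r)=0\}.
\]
The function $D$ is continuous, and it is nonnegative by \eqref{eq:avg}.

\begin{lemma}[Active units]\label{lem:active}
There is a finite measure $\Pi$ on $\{r\in[-\infty,\infty]:D(r)=0\}$ such that $q'=\int k_r\,\Pi(dr)$. Moreover,
\begin{equation}\label{eq:near}
|G(\tau)-\tau|\le w(\tau)\le\dist(\tau,A)+4/B,\qquad\tau\in(0,1).
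\end{equation}
\end{lemma}

\begin{proof}
We first recall why the logistic law is self-decomposable. The characteristic function of $\xi$ is $\prod_{j\ge1}(1+x^2/j^2)^{-1}$. For $0<b\le B$, each ratio
\[
\frac{1+x^2/(jB)^2}{1+x^2/(jb)^2}=\frac{b^2}{B^2}+\frac{1-b^2/B^2}{1+x^2/(jb)^2}
\]
is a characteristic function. So is their product over $j$, by L\'evy's continuity theorem. Hence $\xi/b$ has the law of $\xi/B$ plus an independent variable. It follows that $\phi(b\tau+c)$ is a mixture of the functions $\phi(B(\tau-r))$.

Let $q_n\to q$ be a minimizing sequence. Then $q_n'=\int k_r\,\Pi_n(dr)$, where $\Pi_n$ has mass
\[
q_n(1)-q_n(0)\le3\Lambda\{q_n(2/3)-q_n(1/3)\}
\]
by \eqref{eq:distortion}. These masses are bounded. So the $q_n$ are uniformly Lipschitz and converge uniformly. A subsequence of $\Pi_n$ converges weakly on $[-\infty,\infty]$ to a measure $\Pi$ with $q'=\int k_r\,\Pi(dr)$. Lemma~\ref{lem:first}(ii) with $g_n=-q_n$ gives $0\ge L_G(q)=\int D\,d\Pi$. Thus $\Pi$ is concentrated on $\{D=0\}$.

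If $r$ is finite and $D(r)=0$, then $\E\,w(r+\xi/B)^2=\sigma^2$. By Lemma~\ref{lem:env},
\[
w(r)\le\E\,w(r+\xi/B)+\E|\xi|/B\le2\sigma\le4/B .
\]
Also $w(0)=w(1)=\sigma$. The Lipschitz property of $w$ gives \eqref{eq:near}.
\end{proof}

\begin{lemma}[Decay between active units]\label{lem:decay}
Let $F$ be regular, with density at least $f_0$ on its support. Let $(s,t)$ be a component of $[0,1]\setminus A$. If $d\ge7/B$ and $t-s\ge2d$, then
\[
q(t-d)-q(s+d)\le\frac{e^{9-Bd}}{Bf_0}.
\]
\end{lemma}

\begin{proof}
Write $q'=p_-+p_+$, where $p_-$ and $p_+$ are the contributions of $\Pi$ on $[-\infty,s]$ and on $[t,\infty]$. Suppose that $p_-\ne0$, so that $D(r)=0$ for some $r\le s$. Put $x_1=s+3/B$ and $x_2=s+4/B$.

We claim that $G(x_1)>0$. Otherwise $\Phi(\tau)=\tau^2/2$ on $[0,x_1]$. By \eqref{eq:tails}, there is $C>0$ with $C/4\le e^{B(\tau-s)}k_r(\tau)\le C$ on $[s,1]$. Using $\Phi\ge-\sigma^2/2$ beyond $x_1$, we obtain
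\[
\frac{D(r)}{C}\ge\frac14\int_0^{3/B}\frac{x^2}{2}e^{-Bx}dx-\frac{\sigma^2}{2}\int_{3/B}^\infty e^{-Bx}dx
=\frac1{B^3}\Big\{\frac{1-8.5e^{-3}}4-\frac{\pi^2e^{-3}}6\Big\}>0,
\]
which is a contradiction.

By \eqref{eq:near}, $G(x_1)\ge s-4/B$ and $G(x_2)\le s+12/B<t\le1$. Hence $q(x_1)$ and $q(x_2)$ both lie in the support of $F$, and $q(x_2)-q(x_1)\le16/(Bf_0)$. Some $x\in[x_1,x_2]$ therefore has $p_-(x)\le q'(x)\le16/f_0$. By \eqref{eq:tails}, $p_-(\tau)\le4e^{-B(\tau-x)}p_-(x)$ for $\tau\ge x$, so
\[
\int_{s+d}^{t-d}p_-\le\frac{64\,e^{4-Bd}}{Bf_0}.
\]
This bound is trivial if $p_-=0$. It also holds for $p_+$, by the reflection $(\tau,Y)\mapsto(1-\tau,-Y)$. Finally, $128e^4<e^9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigmoid}(ii)]
Put $d=(9+\log M)/B$. If $\dist(\tau,A)\le d$, the claim follows from \eqref{eq:near}. Otherwise $\tau\in(s+d,t-d)$ for a component $(s,t)$. The density is at most $Mf_0$, so Lemma~\ref{lem:decay} gives $G(t-d)-G(s+d)\le1/B$. By \eqref{eq:near},
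\[
G(\tau)-\tau\le G(s+d)+1/B-(s+d)\le d+5/B .
\]
Comparing with $t-d$ gives the same bound for $\tau-G(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigmoid}(iii)]
Parts (i) and (ii) give $\liminf\wc(\Sc_B,M)\ge1-\alpha-\min\{\alpha,2\lambda\}$. Part (ii) also settles the case $\lambda=0$. Let $\lambda>0$, and fix
\[
0<d<\min\{a,\lambda\},\qquad\max\{d,a-d\}<x_0<a .
\]
Put $J=[x_0-d,x_0+d]\subset(0,1/2)$ and $J'=1-J$. Let $F_B\in\Fc_M$ have the quantile function $Q_B$ that starts at $0$, has slope $1/M$ on $J\cup J'$, and has slope $1$ elsewhere. Let $q_B$ be a fit, and attach the subscript $B$ to the associated objects. By Helly's theorem, it suffices to consider a sequence along which $G_B\to G_\infty$ pointwise.

\emph{Step 1: calibration away from the spikes.}
Fix $\tau\in(0,1)\setminus(J\cup J')$. We claim that $\dist(\tau,A_B)\to0$. If not, then along a subsequence this distance is at least $4\varepsilon$, where $\varepsilon>0$ is so small that $[\tau-\varepsilon,\tau+\varepsilon]$ avoids $J\cup J'$. Let $(s,t)$ be the component containing $\tau$. For large $B$, \eqref{eq:near} gives $G_B(s+\varepsilon)\le\tau-\varepsilon$ and $G_B(t-\varepsilon)\ge\tau+\varepsilon$. Therefore
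\[
q_B(t-\varepsilon)-q_B(s+\varepsilon)\ge Q_B(\tau+\varepsilon)-Q_B(\tau-\varepsilon)=2\varepsilon .
\]
Lemma~\ref{lem:decay} bounds the left side by $e^{9-B\varepsilon}/B\to0$. This contradiction proves the claim.

By \eqref{eq:near}, $G_B(\tau)\to\tau$ and $\Phi_B(\tau)\to0$ for all such $\tau$. By monotonicity, $G_\infty$ maps $J$ into $J$. By dominated convergence,
\begin{equation}\label{eq:balance}
\int_J\{G_\infty(\tau)-\tau\}\,d\tau=0 .
\end{equation}

\emph{Step 2: each spike is crossed at one level.}
Choose $\varepsilon>0$ with $d+2\varepsilon<\lambda$ and $[x_0-d-2\varepsilon,x_0+d+2\varepsilon]\subset(0,1/2)$. We have $q_B=Q_B\circ G_B$ wherever $0<G_B<1$, and $Q_B$ is $1$-Lipschitz. By Step 1, the increments of $q_B$ over
\[
[x_0-d-2\varepsilon,\ x_0-d-\varepsilon]\qquad\text{and}\qquad[x_0+d+\varepsilon,\ x_0+d+2\varepsilon]
\]
both tend to $\varepsilon$. For large $B$, each interval thus contains a point at which $q_B'\ge1/2$. Every point of $J$ is within $d+2\varepsilon$ of one of these two points. Lemma~\ref{lem:active} and \eqref{eq:tails} give $q_B'(\tau)\ge e^{-B|\tau-x|}q_B'(x)$ for all $\tau$ and $x$. Hence $q_B'\ge e^{-B(d+2\varepsilon)}/2$ on $J$.

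Suppose that $G_\infty$ maps two points $\tau<\tau'$ of $J$ into the interior of $J$. Then, for large $B$,
\[
(\tau'-\tau)\,e^{-B(d+2\varepsilon)}/2\le q_B(\tau')-q_B(\tau)\le1/M .
\]
This is impossible, since $(\log M)/B\to\lambda>d+2\varepsilon$. So there is $x\in J$ such that, on $J$, the curve $G_\infty$ equals $x_0-d$ to the left of $x$ and $x_0+d$ to its right.

\emph{Step 3: coverage.}
The integral in \eqref{eq:balance} equals $2d(x_0-x)$, so $x=x_0$. Since $x_0<a<x_0+d$, we obtain $G_\infty(a)=x_0+d$. The same argument on $J'$ gives $G_\infty(1-a)=1-x_0-d$. The coverage thus tends to $1-2(x_0+d)$. Let $x_0\uparrow a$, and then let $d\uparrow\min\{a,\lambda\}$.
\end{proof}

\subsection{Hard-Sigmoid Heads}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A unit with slope $b\in(0,B]$ is the CDF of a uniform law on an interval of length $1/b$. Cut this interval into $\lfloor B/b\rfloor$ equal pieces. This writes every profile as a constant plus a nonnegative combination of \emph{ramps}, that is, uniform CDFs on intervals with lengths in $[1/B,2/B]$. Every ramp belongs to $\Hc_B$.

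Let $O$ be the open set of points at distance greater than $2/B$ from $\{\Phi\le0\}$. We claim that $q$ is locally constant on $O$. Fix $\tau_0\in O$, and choose $\varepsilon>0$ such that $\Phi>0$ on
\[
[s,t]=[\tau_0-2/B-\varepsilon,\ \tau_0+2/B+\varepsilon]\subset(0,1).
\]
Let $q_n\to q$ be a minimizing sequence. Let $g_n$ be the sum of the weighted ramps of $q_n$ whose intervals meet $N=(\tau_0-\varepsilon,\tau_0+\varepsilon)$. These intervals lie in $[s,t]$. The height of $g_n$ is at most $q_n(t)-q_n(s)$, which is bounded, and its Lipschitz constant is at most $B$ times its height. Along a subsequence, $g_n$ therefore converges uniformly to a nondecreasing function $g$ that increases only on $[s,t]$.

Since $q_n-\theta g_n\in\Hc_B$ for $\theta\in[0,1]$, Lemma~\ref{lem:first}(ii) gives $\int\Phi\,dg\le0$. As $\Phi>0$ on $[s,t]$, the function $g$ is constant. Each $q_n-g_n$ is constant on $N$, so $q$ is constant on $N$. This proves the claim.

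On $\{\Phi\le0\}$, we have $w\le\sigma$. Lemma~\ref{lem:env} then gives $w\le\sigma+2/B<5/(2B)$ outside $O$, which proves the bound there. On a component of $O$, the curve $G$ equals a constant $\bar g$, and $|\bar g-\tau|\le w(\tau)$. By continuity, this inequality extends to the two endpoints, which lie outside $O$. The function $|\bar g-\tau|$ is largest at an endpoint, so the bound holds on the whole component.
\end{proof}

\subsection{ReLU Heads}\label{app:relu}

Let $V$ be uniform on $[0,1]$. Given a nondecreasing $G:(0,1)\to[0,1]$, let $U\in[0,1]$ have a CDF that equals $G$ almost everywhere on $(0,1)$. If $\Psi'=g$, then Fubini's theorem gives $L_G(g)=\E\Psi(V)-\E\Psi(U)$. Up to a constant, every continuous convex nondecreasing function is a uniform limit of nonnegative combinations of the functions $(\tau-t)_+$. Hence $L_G\ge0$ on $\Cc_{\rm ReLU}$ if and only if
\begin{equation}\label{eq:moments}
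\E U=1/2,\qquad\E(U-t)_+^2\le(1-t)^3/3\quad\text{for all }t\in[0,1].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
\emph{Lower bound.}
By Lemma~\ref{lem:first}, every fit satisfies \eqref{eq:moments}. Its miscoverage is at most $\P(U\le a)+\P(U\ge1-a)$. Put $X=U-a$, $\mu=1/2-a$ and $r=9a/4$. Then $\E X=\mu$. Taking $t=0$ and $t=1-3a$ in \eqref{eq:moments} gives
\[
\E X^2\le\frac1{12}+\mu^2,\qquad\P(X\ge2\mu)\le\frac{(3a)^3/3}{(2a)^2}=r .
\]
Let $N_1=\mu(1-2r)$, $N_2=1/12+\mu^2(1-4r)$ and $s=N_2/N_1$. For $a\le1/10$, we have $2r\mu^2\le1/12\le\mu^2$, which is equivalent to $\mu\le s\le2\mu$. Thus $\theta=1-(2\mu/s-1)^2\ge0$, and
\[
\ind\{X\le0\text{ or }X\ge2\mu\}\le(1-X/s)^2+\theta\,\ind\{X\ge2\mu\}.
\]
Taking expectations bounds the miscoverage by
\[
1-\frac{2N_1}s+\frac{N_2}{s^2}=1-\frac{N_1^2}{N_2}=1-c_-(\alpha).
\]

\emph{Upper bound.}
Call a law on $[0,1]$ \emph{admissible} if it satisfies \eqref{eq:moments} with equality at $t=0$. Equivalently, $U$ has the first two moments of $V$, and $\E(U-t)_+^2\le\E(V-t)_+^2$ for all real $t$. If $F$ is admissible and regular with support $[0,1]$, then Lemma~\ref{lem:cert} shows that its only fit is $q_0(\tau)=\tau$. The coverage is then $F(1-a)-F(a)$.

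Let $0<b\le1/9$, and now put $r=9b/4\le1/4$ and $z=1-b$. Define
\[
m_1=1/2-rz>0,\qquad m_2=1/3-rz^2>0,\qquad m=m_2/m_1 .
\]
We have $0<m<z$, since $m_2-zm_1=1/3-z/2<0$. Place mass $r$ at $z$, mass $\gamma(b)=m_1^2/m_2$ at $m$, and the remaining mass $p=1-r-\gamma(b)$ at $0$. This measure has the first two moments of $V$. Let $\Delta(t)$ be the right side minus the left side of the inequality in \eqref{eq:moments}.

For $t\ge z$, clearly $\Delta(t)\ge0$. For $m\le t\le z$ and $x=1-t\ge b$,
\[
\Delta(t)=x^3/3-r(x-b)^2=(x-3b)^2(x-3b/4)/3\ge0 .
\]
For $0\le t\le m$, the matching moments give $\Delta(t)=t^2(p-t/3)$. Since $\Delta(m)\ge0$, we have $p\ge m/3>0$, and so $\Delta\ge0$ on $[0,m]$. The measure is therefore an admissible probability law. Let $U_b$ have this law.

Fix $0<\eta<a$ and put $b=(a-\eta)/(1-a)$. For $x\in[a-\eta,a]$, start from the uniform law on $[0,1]$. Redistribute its mass on $[x,x+1-a]$ according to the law of $x+(1-a)U_b$. The result is admissible, because the defining comparisons with $V$ are preserved by increasing affine maps and by mixtures. Its lowest atom is at $x\le a$, and its highest atom is at $x+1-2a+\eta\ge1-a$. The remaining uniform mass also lies outside $(a,1-a)$. Hence this interval has mass at most $(1-a)\gamma(b)$.

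Average these laws over $x$ uniform on $[a-\eta,a]$, and then mix in the uniform law on $[0,1]$ with weight $\eta$. The result is admissible and regular with support $[0,1]$. Its coverage is at most $(1-a)\gamma(b)+\eta$, which tends to $c_+(\alpha)$ as $\eta\downarrow0$.

Finally, $\gamma(b)\le3/4$ is equivalent to $z(r+3/4)\le1$, which holds. So $c_+(\alpha)<3/4$. The expansion and the numerical values follow by substitution.
\end{proof}

\subsection{Affine Profiles}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
A fit has the form $q(\tau)=u+v(2\tau-1)$ with $v\ge0$. By Lemma~\ref{lem:first}, $L_G(1)=0$, $L_G(2\tau-1)\ge0$ and $L_G(q)\le0$. The first condition forces $u=0$, because $F$ is symmetric and strictly increasing. The second excludes $v=0$, for which $L_G(2\tau-1)=-1/6$. Hence $L_G(2\tau-1)=0$, which reads
\[
\int_0^12s\,\P(|Y|\le vs)\,ds=2/3 .
\]
Let $s_0=1-\alpha$, and define $x(\lambda)=\int_0^12s\erf(\lambda s)\,ds$ and $y(\lambda)=\erf(\lambda s_0)$. With $\zeta=v/(\sqrt2S)$, the display says that $\E\,x(\zeta)=2/3$, and the coverage is $\E\,y(\zeta)$. Both $x$ and $y$ increase from $0$ to $1$ on $[0,\infty)$, and
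\[
\frac{dx}{dy}=\frac1{s_0}\int_0^12s^2e^{\lambda^2(s_0^2-s^2)}\,ds .
\]
This is a convex function of $\lambda^2$. Its derivative at zero has the sign of $s_0^2/3-1/5\ge0$, so it is nondecreasing. Therefore $y=H(x)$ for a concave function $H$ with $H(0)=0$ and $H(1)=1$. The bound $H(x)\ge x$ and Jensen's inequality give
\[
2/3\le\E\,y(\zeta)\le H(2/3).
\]
The right side is the coverage when $S=1$. In that case, the first display becomes $\E(1-X^2/v^2)_+=2/3$.
\end{proof}

\end{document}
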